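# A short proof of the teachability of simple deterministic languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that stack uniform simple deterministic grammars are teachable in the Goldman–Mathias model, in time polynomial in the size and the thickness of the target grammar. The alphabet need not have constant size, and the learner outputs a stack uniform grammar. We attach to each grammar a polynomial set of test words, so that two inequivalent grammars always differ on a test word of one of them. The teacher presents these words and one more word that encodes the target, all correctly labelled. No query learning is used, and the same proof covers the class of all simple deterministic grammars.

## 1. Introduction

In the teaching model of Goldman and Mathias [3], a teacher selects examples of a target, an adversary adds further correct examples, and a learner must identify the target from the union. For grammars, the lengths of the examples matter. De la Higuera [4] showed that simple deterministic grammars have no teaching sets polynomial in the grammar size alone.

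Tajima [1] therefore admitted the thickness of the grammar as a second parameter. The main theorem of [1] (Theorem 21) states that stack uniform simple deterministic grammars are then polynomially teachable. Its argument obtains the stack movement of each letter from linear equations and rebuilds the skeletons of derivation trees. It then uses a learner with structural counterexamples [5] and the conversion of query learning into teaching [3]. According to its abstract, the journal version [2] also goes through query learning, with superset queries added. Ishizaka [6] learns all simple deterministic languages from queries, but with hypotheses that need not be simple deterministic.

In this paper we replace these steps by one argument about the least word at which two grammars disagree. It yields test words that separate inequivalent grammars (Theorem 7). The teacher can then spell out the target in one example. The adversary may spell out other grammars, but the test words expose every wrong one. Stack uniformity plays no part, so the theorem extends to all simple deterministic grammars.

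Several ingredients are known.

- The separation property is the non-clashing condition of Kuzmin and Warmuth [7] and of Kirkpatrick, Simon and Zilles [8]. Our learner's acceptance rule comes from [8]. Coding a hypothesis in an example is a familiar device.
- Access words followed by distinguishing words are standard for finite automata [9, 10]. Our rule words form a representative sample, as used in [11].
- Lemma 2(b) is a quantitative form of the splitting step of Korenjak and Hopcroft [12]. Lemma 8 adapts the usual way of bounding the depth at which two stacks differ; compare Jančar [13].

What we add is the use of truncated nonterminals, which let one grammar anticipate the nonterminals of an unknown competitor.

## 2. Preliminaries

The alphabet $\Sigma$ is linearly ordered. Words are ordered by length and then lexicographically, so $x<x'$ implies $uxv<ux'v$. For a language $K$, let $\mu(K)$ be its least word, let $\|K\|=|\mu(K)|$, and let $K_u=\{v\mid uv\in K\}$. We put $\|\emptyset\|=\infty$ and $\mu(\emptyset)=\bot$, where $\bot$ is larger than every word and absorbs concatenation. Then

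$$\mu(KR)=\mu(K)\mu(R),\qquad \mu(K)=f\,\mu(K_f)\quad\text{for each prefix } f \text{ of } \mu(K). \tag{1}$$

A language is a *prefix code* if none of its words is a proper prefix of another. Products and residuals of prefix codes are prefix codes, and the only prefix code containing $\varepsilon$ is $\{\varepsilon\}$. For a prefix code $X$,

$$(XK)_q=\begin{cases}K_{q'}&\text{if } q=xq' \text{ with } x\in X,\\ X_qK&\text{if no proper prefix of } q \text{ is in } X.\end{cases} \tag{2}$$

A grammar $G=(N,\Sigma,P,S)$ is *simple deterministic* (an SDG) if its rules have the form $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, and each pair $(A,a)$ has at most one rule. It is *stack uniform* (a uniSDG) if $|\beta|$ depends only on $a$. As in [1], every nonterminal is reachable and derives a terminal word. The size $|G|$ is the length of the description of $G$, including $\Sigma$.

We write $L(\alpha)$ for the language derived from $\alpha$, and $L(G)=L(S)$. An SDG reads a word with a stack that initially holds $S$. On the letter $a$, the rule $A\to a\beta$ replaces the top symbol $A$ by $\beta$. If the stack after $u$ is $\alpha$, then $L(G)_u=L(\alpha)$. If $u$ cannot be read, then $L(G)_u=\emptyset$. Each $L(\alpha)$ is a prefix code, because reading stops when the stack is empty.

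The *thickness* $tck(G)$ is the maximum of $\|L(a\beta)\|$ over the rules $A\to a\beta$. The numbers $\|L(A)\|$, and hence $tck(G)$, are computable in time polynomial in $|G|$ by the standard Dijkstra-type algorithm [13, Proposition 3.6]. The words $\mu(L(A))$ are then obtained from the rules in order of increasing length, in time polynomial in $|G|$ and $tck(G)$.

## 3. Comparing simple deterministic languages

**Definition 1** Languages $K$ and $R$ *agree at* a word $q$ if $\mu(K_q)=\mu(R_q)$. We write $K\approx_yR$ if they agree at every $q\le y$. Let $\delta(K,R)$ be the least word at which they disagree, or $\bot$ if there is none. If $y=\delta(K,R)$ is a word, their *witness* is

$$wit(K,R)=y\cdot\min\{\mu(K_y),\mu(R_y)\}.$$

Since $q\in K$ exactly when $\mu(K_q)=\varepsilon$, distinct languages always have a witness. It belongs to exactly one of them. The definition gives, for words $u$ and $y$,

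$$\delta(K,R)=uy\ \Longrightarrow\ \delta(K_u,R_u)=y\ \text{ and }\ wit(K,R)=u\cdot wit(K_u,R_u), \tag{3}$$

$$\delta(K,R)=y,\ K\approx_yK'\ \Longrightarrow\ \delta(K',R)=y\ \text{ and }\ wit(K',R)=wit(K,R). \tag{4}$$

For a nonempty prefix code $X$, put

$$R[X]=X\cdot R_{\mu(X)}.$$

This is what $R$ would equal if $X$ were a left factor of $R$.

**Lemma 2** Let $K$, $R$ and $X$ be prefix codes with $X\ne\emptyset$.

(a) $\delta(KX,RX)=\delta(K,R)$.

(b) If $y=\delta(XK,R)$ is a nonempty word that does not begin with $\mu(X)$, then $XK\approx_yR[X]$.

**Proof:** (a) Take a word $q\le\delta(K,R)$. A proper prefix of $q$ is in $K$ exactly when it is in $R$. If some proper prefix is in both, then $K_q=R_q=\emptyset$, and $(KX)_q=(RX)_q$ by (2). Otherwise $(KX)_q$ and $(RX)_q$ have least words $\mu(K_q)\mu(X)$ and $\mu(R_q)\mu(X)$. In either case, $KX$ and $RX$ agree at $q$ exactly when $K$ and $R$ do.

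(b) Let $x=\mu(X)$. As $y\neq\varepsilon$, we have $\mu(R)=x\mu(K)$, and so $\mu(R_x)=\mu(K)$. Take $q\le y$. If no prefix of $q$ is in $X$, then $(XK)_q$ and $(XR_x)_q$ both have least word $\mu(X_q)\mu(K)$.

Otherwise $q=x'q'$ with $x'\in X$. Then $xq'\le q\le y$ and $xq'\ne y$, so $XK$ and $R$ agree at $xq'$. By (2),

$$\mu((XK)_q)=\mu((XK)_{xq'})=\mu(R_{xq'})=\mu((XR_x)_q).\qquad\square$$

**Definition 3** For $m\ge0$, the *truncation* $K/m$ is the set of prefix-minimal words $q$ with $\|K_q\|\le m$. The *pieces* of an SDG are the languages $L(B)/m$ with $B\in N$ and $0\le m<\|L(B)\|$.

Thus $K/m$ stops reading as soon as at most $m$ more letters could complete a word of $K$. For a prefix code $X$ we have $X/0=X$, so each $L(B)$ is a piece.

**Lemma 4**

(a) If $m\le\|K\|<\infty$, then $\mu(K/m)$ is $\mu(K)$ with its last $m$ letters deleted.

(b) If $K\approx_yR$, then $K/m\approx_yR/m$.

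(c) Let $X$ and $K$ be nonempty prefix codes. Then $(XK)/m=X(K/m)$ if $m\le\|K\|$, and $(XK)/m=X/(m-\|K\|)$ if $m\ge\|K\|$. In particular, $(XK)/\|K\|=X$.

**Proof:** (a) Let $x$ be the shortened word, so $\|K_x\|=m$ by (1). If some $q<x$ had $\|K_q\|\le m$, then $q\mu(K_q)$ would be a word of $K$ smaller than $\mu(K)$.

(b) If a proper prefix $q'$ of $q$ has $\|K_{q'}\|\le m$, then $(K/m)_q=\emptyset$. Otherwise $(K/m)_q=K_q/m$. The latter is $\emptyset$ if $K_q=\emptyset$, is $\{\varepsilon\}$ if $\|K_q\|\le m$, and in the remaining case has the least word given by (a). So $\mu((K/m)_q)$ is determined by the values $\mu(K_{q'})$ at the prefixes $q'$ of $q$.

(c) Apply (2). While $q$ has no proper prefix in $X$, we have $\|(XK)_q\|=\|X_q\|+\|K\|$. This is at least $\|K\|$, with equality exactly when $q\in X$. After a word of $X$ has been read, the residuals are those of $K$. Both formulas follow. $\square$

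A piece is a nonempty prefix code that does not contain $\varepsilon$. By (c) and induction,

$$L(\beta)/m\ \text{ is a product of at most } |\beta| \text{ pieces, for all } \beta\in N^*,\ m\ge0. \tag{5}$$

Here the empty product is $\{\varepsilon\}$.

**Example 5** The uniSDGs $\{S\to dAC,\ A\to aA\mid b,\ C\to c\}$ and $\{S\to dB,\ B\to aB\mid bC,\ C\to c\}$ both generate $da^*bc$, with different stack movements. The second has no nonterminal for $L(A)=a^*b$, but it has the piece $L(B)/1=a^*b$.

## 4. Separation via test words

**Definition 6** Let $H$ be an SDG and $M=L(H)$.

- The *access word* $u_A$ of a nonterminal $A$ is the least word after which $A$ is on top of the stack.
- The set $Z(H)$ of *rule words* consists of the words $u_Aa\,\mu(M_{u_Aa})$, one for each rule $A\to a\beta$.
- The set $W(H)$ of *test words* consists of $Z(H)$ and all words $u\cdot wit(M_u[X],M_u)$, where $u$ is a prefix of a rule word and $X$ is a piece of $H$ with $M_u[X]\ne M_u$.

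Since $u_S=\varepsilon$, the word $\mu(M)$ is a rule word.

**Theorem 7** Let $G$ and $H$ be SDGs over $\Sigma$ whose languages $L=L(G)$ and $M=L(H)$ differ. Then $wit(L,M)\in W(G)\cup W(H)$.

**Proof:** Let $p=\delta(L,M)$. If $p=\varepsilon$, the witness is $\mu(L)$ or $\mu(M)$, and both are rule words. Otherwise let $u$ be the longest proper prefix of $p$ such that the word $u\mu(L_u)=u\mu(M_u)$ lies in $Z(G)\cap Z(H)$. The prefix $\varepsilon$ has this property. Write $p=uy$, and let $a$ be the first letter of $y$. By (3), $\delta(L_u,M_u)=y$.

*Case 1: $u$ is an access word of both grammars.* Then

$$ua\,\mu(L_{ua})\in Z(G)\cup\{\bot\},\qquad ua\,\mu(M_{ua})\in Z(H)\cup\{\bot\}.$$

If $ua\ne p$, these two values are equal, and they are not $\bot$ because $L_{ua}\ne M_{ua}$. This contradicts the choice of $u$. Hence $p=ua$, and the witness is the smaller of the two values, which is a rule word.

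*Case 2: $u$ is not an access word of one grammar, say $G$.* The prefix codes $L_u$ and $M_u$ are distinct and have the same least word, so that word is not $\varepsilon$. It does not begin with $a$ either. If it did, (1) would give $ua\,\mu(L_{ua})=u\mu(L_u)=ua\,\mu(M_{ua})$, so $ua\ne p$, again contradicting the choice of $u$.

Let $A\alpha$ be the stack of $G$ after $u$. Put $v=u_A$, and let $A\alpha'$ be the stack after $v$. Since $v<u$, we have $vq<p$ for every $q\le y$. Hence $L_v\approx_yM_v$. Truncating with $m=\|L(\alpha')\|$ gives, by Lemma 4,

$$L(A)=L_v/m\ \approx_y\ M_v/m.$$

In particular, $M_v/m$ is neither $\emptyset$ nor $\{\varepsilon\}$. By (5) it equals $XY$, where $X$ is a piece of $H$ and $Y$ is a product of pieces. With $K=Y\,L(\alpha)$, Lemma 2(a) gives

$$L_u=L(A)L(\alpha)\ \approx_y\ XK.$$

So $\delta(XK,M_u)=y$ by (4). The word $\mu(X)$ is a nonempty prefix of $\mu(XK)=\mu(L_u)$, which does not begin with $a$. Thus $y$ does not begin with $\mu(X)$, and Lemma 2(b) yields $L_u\approx_yXK\approx_yM_u[X]$. By (3) and (4),

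$$wit(L,M)=u\cdot wit(L_u,M_u)=u\cdot wit(M_u[X],M_u).$$

As $u$ is a prefix of a rule word of $H$, this word is in $W(H)$. $\square$

**Lemma 8** For an SDG $H$, the set $W(H)$ is computable in time polynomial in $|H|$ and $t=tck(H)$.

**Proof:** There are at most $n=|N|t$ pieces, each named by a pair $(B,m)$. The residual of a piece $L(B)/m$ by a letter $a$ is $L(\beta)/m$ if there is a rule $B\to a\beta$, and is empty otherwise. So, given a product $K$ of pieces and a word $q$, we can compute $K_q$ letter by letter using (2) and (5). The result is $\emptyset$ or a product of pieces, and Lemma 4(a) gives its least word. Agreement of two such products at a given word is therefore decidable in polynomial time.

Let $F$ consist of $\varepsilon$, the letters, and the prefixes of the words $a\,\mu(L(\beta))$ for all rules $B\to a\beta$. These words have length at most $t$.

*Access words.* Let $A\ne S$. The occurrence of $A$ on top after $u_A$ was pushed by a rule $B\to a\beta A\gamma$. By minimality, $u_A=u_B\,a\,\mu(L(\beta))\in u_BF$, where $u_B$ is shorter than $u_A$.

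Start with $U=\{\varepsilon\}$. In each round, add for every $A$ the least word of $UF$ that brings $A$ to the top, if there is one. By induction, $U$ contains the $i$ smallest access words after $i$ rounds. A round adds at most $|N|$ words and raises the maximum length by at most $t$. So $|N|$ rounds find all access words, and hence $Z(H)$, in polynomial time.

*Witnesses.* For pieces $X$ and $Y$, put $e(X,Y)=\delta(Y[X],Y)$. Let each of $K,R$ be $\emptyset$ or a product of pieces, and suppose that $\delta(K,R)$ is a nonempty word. We claim that

$$\delta(K,R)=f\cdot e(X,Y)\quad\text{for a prefix } f \text{ of } \mu(K)=\mu(R) \text{ and some pieces } X,Y. \tag{6}$$

Write $\delta(K,R)=fy$, where $f$ is its longest common prefix with $\mu(K)$. By (1), $\mu(K_f)=\mu(R_f)$, so $y\ne\varepsilon$. The prefix codes $K_f$ and $R_f$ are distinct, so neither is $\{\varepsilon\}$. Thus $K_f=XK'$ and $R_f=YR'$ with first pieces $X$ and $Y$, and by symmetry we may assume $\|X\|\le\|Y\|$. Then $(YR')[X]=Y[X]R'$ by (2). By the choice of $f$, the word $y$ does not begin with $\mu(X)$. Now (3), (4) and the two parts of Lemma 2 give

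$$y=\delta(XK',YR')=\delta(Y[X]R',YR')=e(X,Y),$$

which proves (6).

Suppose that a word $e(X,Y)$ has length at least 2 and first letter $a$. Apply (6) to $Y[X]_a$ and $Y_a$. All prefixes of $a\mu(Y_a)$ are in $F$ by Lemma 4(a), so $e(X,Y)\in F\,e(X',Y')$ for a shorter word $e(X',Y')$. Words of length at most 1 are in $F$ themselves.

The same iteration therefore applies. Start with $E=\{\varepsilon\}$. In each round, add for every pair $(X,Y)$ the least word of $FE$ at which $Y[X]$ and $Y$ disagree, if there is one. After $n^2$ rounds, $E$ has polynomial total length and contains every word $e(X,Y)$.

By (6), $\delta(M_u[X],M_u)$ is the least word of disagreement of the form $fe$, with $f$ a prefix of $\mu(M_u)$ and $e\in E$. If there is none, the two languages are equal. This gives all the remaining test words. $\square$

**Example 9** Let $G$ be $\{S\to aS\mid b\}$, and let $H$ be the right-linear grammar with $k+1$ nonterminals for $M=\{a^ib\mid 0\le i\le k\}$, where $k\ge1$. In the proof of Theorem 7 we get $p=a^{k+1}$, $u=a$, $v=\varepsilon$ and $X=M$. The witness $a^{k+1}b=a\cdot wit(M,M_a)$ is a test word of $H$. No finite set depending only on $G$ works for every $k$, so the theorem needs the test words of both grammars.

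## 5. Teachability

An *example* of a language is a word labelled with its membership in that language. We use the notion of [1], with the output required to lie in the class being taught.

**Definition 10** A class $\mathcal C$ of grammars is *teachable in polynomial examples* if there are two algorithms with the following properties.

1. Given $G\in\mathcal C$, the teacher outputs a set $T$ of examples of $L(G)$, in time polynomial in $|G|$ and $tck(G)$.
2. Given any finite set $D\supseteq T$ of examples of $L(G)$, the learner outputs some $H\in\mathcal C$ with $L(H)=L(G)$, in time polynomial in $|G|$, $tck(G)$ and the total length of $D$.

Both algorithms receive the ordered alphabet $\Sigma$. The polynomials do not depend on it.

**Theorem 11** The class of uniSDGs is teachable in polynomial examples. So is the class of all SDGs.

**Proof:** Let $\mathcal C$ be either class. If $\Sigma=\{a\}$, the prefix code $L(G)$ is a single word $a^k$ with $k\le tck(G)$, and $k=1$ if $G$ is stack uniform. The teacher presents this word, and the learner returns its right-linear grammar.

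Otherwise fix an ordinary binary encoding $\langle G\rangle$ of grammars, written with the first two letters of $\Sigma$.

**[Teacher]** Output the words of $W(G)\cup\{\langle G\rangle\}$, labelled according to $L(G)$.

**[Learner]** Let $\ell$ be the length of the longest word in $D$. Go through the words of $D$ that encode a grammar $H\in\mathcal C$ with $tck(H)\le\ell$. Output the first such $H$ that is consistent with $D$ and has all its test words occurring in $D$.

Membership in $\mathcal C$ and the thickness bound can be checked in time polynomial in $|H|$. By Lemma 8, both algorithms run in polynomial time.

The rule word of $A\to a\beta$ contains $a\,\mu(L(\beta))$ as a factor, so $tck(G)\le\ell$. Hence $G$ passes all the checks, and the learner outputs some $H$. Every word of $W(G)\cup W(H)$ then occurs in $D$, and both grammars are consistent with $D$. By Theorem 7, $L(H)=L(G)$. $\square$

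**Remark 12** This remark is not needed for the proof. It explains why the teacher supplies a hint such as $\langle G\rangle$. Unless $\mathrm P=\mathrm{NP}$, teaching sets for uniSDGs cannot always consist of positive examples only. Nor can they be computed in polynomial time from the list of words of a finite target language.

Consider the NP-complete problem one-in-three SAT without negations [14]. We are given triples $\{x_j,y_j,z_j\}$ of variables for $1\le j\le k$, and must make exactly one variable true in each triple. Treat the variables as letters and put

$$K=\{\#,\ g\#,\ f\#\#\#\}\ \cup\ \{g^jf\,x_jy_jz_j\#\mid 1\le j\le k\}.$$

If each letter $a$ pushes $n_a$ symbols in a uniSDG, then the numbers $n_a-1$ sum to $-1$ along every generated word. For $K$ this forces $n_\#=0$, $n_g=1$, $n_f=3$ and $n_{x_j}+n_{y_j}+n_{z_j}=1$, which solves the instance.

Conversely, a solution splits each $x_jy_jz_j\#$ into three blocks, each ending in its only letter with $n_a=0$. One nonterminal for each prefix $g^j$, with fresh nonterminals for the blocks and for $\#$, gives a uniSDG for $K$ of polynomial size and thickness. With either kind of teaching set, we could therefore solve the instance by running the learner under a polynomial time limit and checking the numbers $n_a$ of its output. In the first case its input is all of $K$, and in the second it is the computed set.

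## 6. Conclusions

We have proved the following.

- Every SDG has a set of test words, computable in time polynomial in its size and thickness, such that two inequivalent SDGs differ on a test word of one of them.
- With one further example that encodes the target, both the uniSDGs and all SDGs are teachable in polynomial examples. The alphabet size is unrestricted, and the learner's output stays in the class being taught.
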